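# Single-Load Truss Design with Vanishing Constraints and Area Bounds: Universality, ∃ℝ-Completeness and Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum-weight truss design under stress constraints is the standard application of mathematical programs with vanishing constraints. With one load case and no bounds on the areas, it reduces to a linear program. We prove that one common bound on the areas, upper or lower, makes it complete for the existential theory of the reals. Its optimal designs can then reproduce any compact set defined by non-strict polynomial inequalities with rational coefficients. The proof first establishes the same completeness for minimizing a sum of linear ratios over a polytope.

Under an upper bound, feasibility is NP-complete. For $N$ bars, it stays hard when the bound may be exceeded by a factor $N^{1-\varepsilon}$, whereas a factor $N$ is attainable if there is no compliance bound. With lower bounds only, and no compliance bound, we give a $5/4$-approximation algorithm. Unless P = NP, this factor is optimal when the lower bounds depend on the bar and may be zero. All hardness results hold for planar ground structures in which bars may cross and overlap.

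**Keywords:** MPVC - truss topology design - stress constraints - relaxation methods - sum of ratios - existential theory of the reals - approximation

**AMS Subject Classification:** 90C60, 90C30, 90C32, 74P05

## 1 Introduction

We study the truss design problem

$$
\begin{aligned}
\min_{a\in\mathbb R^N,\ u\in\mathbb R^d}\ & \sum_{i=1}^N l_ia_i\\
\text{s.t. }\ & \sum_{i=1}^N a_i\sigma_i(u)\gamma_i=f,\qquad f^Tu\le c,\\
& \underline a_i\le a_i\le\bar a,\qquad (\sigma_i(u)^2-1)\,a_i\le0,\qquad i=1,\dots,N.
\end{aligned}\tag{T}
$$

Bar $i$ has length $l_i>0$, geometry vector $\gamma_i\ne0$, area $a_i$ and stress $\sigma_i(u):=\gamma_i^Tu/l_i$. The vector $u$ contains the nodal displacements and $f$ is the load. We assume $\underline a_i\ge0$, and the bounds $\bar a$ and $c$ may be infinite. The last constraint is a vanishing constraint: the stress limit applies only to bars that are present.

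Problems of this type led Achtziger and Kanzow [3] to introduce mathematical programs with vanishing constraints (MPVC). Relaxation methods [6, 13, 14, 15] and other algorithms [4, 12] have been developed for them. For $\underline a=0$, problem (T) is the single-load case of the model on which Dussault, Haddou and Migot test their butterfly relaxation [8, Section 8.2].

The MPVC convergence theory shows that feasible limit points are stationary under a constraint qualification. It does not say whether a feasible design will be found, or how heavy it will be. Relaxation paths are known to miss the global optimum on examples [22].

One load case is usually regarded as the easy case. Without area and compliance bounds, one may drop the compatibility of the deformations and solve a linear program [7, 16]. Some convex or mixed-integer linear reformulation might therefore be expected to survive when a bound is added. The aim of this paper is to determine what can be computed in that situation. We single out two classes:

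$$
(\mathrm T_{\rm up}):\ \underline a_i=0,\ \bar a=1;
\qquad\qquad
(\mathrm T_{\rm low}):\ \underline a_i=1,\ \bar a=c=\infty .
$$

The first is the model of [8], after scaling. The second is the classical sizing problem with a minimum gauge. Our results are as follows.

- In both classes, deciding whether a given weight can be reached is $\exists\mathbb R$-complete, and the sets of optimal designs are universal (Theorem 4.1). Neither class has an exact mixed-integer linear reformulation computable in polynomial time, unless $\mathrm{NP}=\exists\mathbb R$.
- Feasibility of $(\mathrm T_{\rm up})$ is NP-complete, and exceeding the area bound by a factor $N^{1-\varepsilon}$ does not help (Theorem 5.1). The hardness passes to relaxed problems with a parameter of polynomial bit size (Corollary 5.1).
- For $\bar a=c=\infty$ and arbitrary lower bounds, the best polynomial-time approximation factor is exactly $5/4$, unless P = NP (Theorems 6.1 and 6.2).

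The closest earlier results that we know are the following. Truss design with a discrete catalogue of areas is NP-hard [23]. So is line switching in electrical networks [18], and our reduction in Section 5 shares with that work the use of long paths to constrain potential differences. Minimizing a sum of linear ratios is NP-hard [9, 19]. Universality theorems go back to Mnëv [20], and [21] surveys the class $\exists\mathbb R$. We are not aware of an earlier $\exists\mathbb R$-hardness result for sums of linear ratios or for single-load trusses.

Section 2 gives definitions and shows how to realize an abstract instance in the plane. Section 3 treats sums of ratios, and Section 4 encodes them in trusses. Section 5 deals with feasibility and relaxation methods, and Section 6 with approximation.

## 2 Single-Load Trusses: Definitions and Planar Realization

All data are rational and encoded in binary. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over $\mathbb R$. It contains NP.

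Let $\Gamma$ be the matrix with columns $\gamma_i$. For a design $(a,u)$, the *elongation* and the *force* of bar $i$ are $e_i:=\gamma_i^Tu$ and $q_i:=a_i\sigma_i$. Equilibrium reads $\Gamma q=f$. We write $\mathbf 1_k$ for the unit vector of coordinate $k$. We will use three elementary facts.

1. A vector $e$ is a vector of elongations if and only if $e\perp\ker\Gamma$. On bars with linearly independent $\gamma_i$, the elongations can be prescribed freely.
2. If $e_i\neq0$, the weight of bar $i$ is $l_ia_i=l_i^2q_i/e_i$.
3. A feasible design satisfies $|q_i|\le a_i$ and $f^Tu=\sum_il_ia_i\sigma_i^2\le\sum_il_ia_i$.

In the instances of $(\mathrm T_{\rm up})$ that we construct, we take $c=\sum_il_i$. By the third fact, the compliance constraint is then redundant.

**Definition 2.1.** *An instance is* planar *if it comes from a ground structure in $\mathbb R^2$ with nodes $(\sqrt3X,Y)$, $X,Y\in\mathbb Q$, with pinned or roller supports and vertical loads, whose bars are vertical or inclined at $\pm30^\circ$ to the horizontal. A bar is attached only at its two ends, and bars may cross or overlap.*

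The lengths of such bars are rational. The vectors $\gamma_i$ become rational once the horizontal displacements are rescaled by $\sqrt3$.

**Lemma 2.1.** *Consider an instance of* (T) *with $\gamma_i\in\mathbb Z^d$. In time polynomial in its size and in $\sum_i\|\gamma_i\|_1$, one can construct a number $\Lambda>0$ and a planar instance with the following properties. Bar $i$ is replaced by a group of at most $5\|\gamma_i\|_1$ bars with the same area bounds, and $c$ is replaced by $\Lambda c$. Moreover, whatever the values of the bounds:*

*(a) A feasible design $a$ gives a feasible planar design with area $a_i$ throughout group $i$. Its weight is $\Lambda\sum_il_ia_i$.*

*(b) A feasible planar design of weight $\widehat W$ gives a feasible design $a$ with $\Lambda\sum_il_ia_i\le\widehat W$. If equality holds and all forces $q_i$ are non-zero, the planar design has area $a_i$ throughout group $i$.*

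*Proof.* Each group is a funicular polygon in which all forces have the same magnitude. We use the coordinates $(X,Y)$. For $j=1,\dots,d$, place at $(j,0)$ a terminal node that can move only vertically and carries the downward load $f_j$.

Fix $i$ and let $r:=2\|\gamma_i\|_1$. Introduce free nodes $P_1,\dots,P_r$, give $P_\nu$ the sign $(-1)^\nu$, and form the pairs $(P_1,P_2),(P_3,P_4),\dots$. Assign $|\gamma_{ij}|$ consecutive pairs to coordinate $j$. In each of these pairs, put the node whose sign is that of $\gamma_{ij}$ on the line $X=j$. Put the other node, say $P_\nu$, on the line $X=d+\nu$. Add pinned nodes $P_0$, with $X<0$, and $P_{r+1}$, with $X=d+r+1$.

Consecutive nodes lie on different vertical lines. Choose their heights so that the bar $P_\nu P_{\nu+1}$ is parallel to the unit vector
$$
v_\nu:=\big(\sqrt3/2,\ (-1)^\nu/2\big),\qquad \nu=0,\dots,r.
$$
The nodes on a terminal line then have strictly monotone heights, so they are distinct. Translate the groups vertically so that their nodes $P_1,\dots,P_{r+1}$ lie in disjoint horizontal strips above $Y=0$. Join each $P_\nu$, $1\le\nu\le r$, by a vertical bar to the point of $Y=0$ below it. This point is pinned if it is not a terminal. Finally, take $\Lambda$ large and move each $P_0$ along its line until group $i$ has total length $\Lambda l_i$.

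Three pairwise non-parallel bars meet at each free node $P_\nu$, and $v_\nu-v_{\nu-1}=(0,(-1)^\nu)$. Hence these nodes are in equilibrium if and only if the bars $b$ of the group carry forces $s_bq_i$, for some number $q_i$ and fixed signs $s_b=\pm1$. The vertical bar at $P_\nu$ has sign $(-1)^\nu$. The group therefore balances the terminal load $q_i\gamma_i$, and equilibrium at the terminals reads $\Gamma q=f$.

Write the terminal displacements as $\Lambda u$. The displacements of the free nodes $P_\nu$ generate exactly the elongations orthogonal to $(s_b)$. So elongations $\hat e_b$ can be realized in the group if and only if
$$
\sum_bs_b\hat e_b=\Lambda\gamma_i^Tu. \tag{1}
$$

For (a), give bar $b$ the stress $s_b\sigma_i$. Then (1) holds.

For (b), denote the planar lengths and areas by $\hat l_b$ and $\hat a_b$. If $q_i\ne0$, all areas of the group are positive, and we set
$$
\frac1{a_i}:=\sum_b\frac{\hat l_b}{\Lambda l_i}\,\frac1{\hat a_b}.
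$$
Then (1) gives $\sigma_i=q_i/a_i$. The number $a_i$ lies between the smallest and the largest $\hat a_b$, so it satisfies the area bounds and $a_i\ge|q_i|$. The inequality between harmonic and arithmetic means gives $\Lambda l_ia_i\le\sum_b\hat l_b\hat a_b$, with equality only for equal areas.

If $q_i=0$, set $a_i:=\min_b\hat a_b$. When this is positive, all $\hat e_b$ vanish, and $\sigma_i=0$ by (1). In both (a) and (b), the planar compliance is $\Lambda f^Tu$. □

## 3 Sums of Linear Ratios

Let $\mathcal B:=[-\tfrac14,\tfrac14]^n$.

**Definition 3.1.** *A* ratio program *is a problem*
$$
\min_{x\in\mathcal P}\ \Phi(x):=\sum_s\frac{A_s(x)}{B_s(x)},\qquad \mathcal P:=\{x\in\mathbb R^n\mid g_r(x)\ge0\ \ \forall r\},
$$
*where $A_s,B_s,g_r$ are affine. We require that the functions $\frac14\pm x_j$ are among the $g_r$, and that $B_s>0$ and $g_r\le\frac12$ on $\mathcal B$.*

*A family of ratio programs is* bounded *if its ratios and constraints are non-constant and come from one finite list, up to renaming of variables, and each variable occurs in a bounded number of them.*

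The condition $g_r\le\frac12$ is only a scaling. The key observation is that a sum of linear ratios can attain its minimum exactly along a parabola.

**Lemma 3.1.** *Let $X:=7+6s+w$, $Y:=1-2s-w$, $Z:=5+4s+w$, and*
$$
\varphi(s,w):=\frac{Y}{X-Z}+\frac{Y}{X+Z}+\frac{X}{Z-Y}-\frac{X}{Z+Y}-\frac{4Y}{X-Y}-\frac{4Y}{X+Y}.
$$
*For $|s|,|w|\le\frac14$, we have $X>Z>Y>0$ and*
$$
\varphi(s,w)=\frac{128\,XY\,(w-s^2)^2}{(X^2-Z^2)(Z^2-Y^2)(X^2-Y^2)}. \tag{2}
$$

*Proof.* We have $Y\ge\frac14$, $X-Z=2+2s>0$ and $Z-Y=4+6s+2w>0$. Put $U:=X^2-Z^2$ and $V:=Z^2-Y^2$. Adding the six terms in pairs gives
$$
\varphi=2XY\Big(\frac1U+\frac1V-\frac4{U+V}\Big)=\frac{2XY(U-V)^2}{UV(U+V)}.
$$
Finally, $U-V=X^2+Y^2-2Z^2=8(s^2-w)$. □

We use the following result of Abrahamsen, Adamaszek and Miltzow [1]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution with all variables in $[\frac12,2]$.

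Call a set *basic* if it is defined by finitely many non-strict polynomial inequalities with rational coefficients.

**Theorem 3.1.** *(a) It is $\exists\mathbb R$-complete to decide whether a ratio program has a feasible point with $\Phi\le0$. This holds already for a bounded family in which $\Phi\ge0$ on $\mathcal B$.*

*(b) For every compact basic set $\mathcal K$, there is a ratio program with $\Phi\ge0$ on $\mathcal B$ such that $\{x\in\mathcal P\mid\Phi(x)=0\}$ is the image of $\mathcal K$ under a polynomial map with a linear left inverse. Both maps have rational coefficients.*

*Proof.* We start with (b). Introduce a variable for each intermediate result in the evaluation of the defining polynomials, and compute products by $4\xi\eta=(\xi+\eta)^2-(\xi-\eta)^2$. The description then consists of affine constraints and equations $\xi_k=\xi_j^2$. All variables are polynomials in the original ones, so they are bounded on $\mathcal K$.

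Choose a rational $\kappa>0$ such that $x:=\kappa\xi$ has entries in $[-\frac14,\frac14]$ on $\mathcal K$. For each equation $\xi_k=\xi_j^2$, add a variable $w$, the affine constraint $w=\kappa x_k$, and the term $\varphi(x_j,w)$ to $\Phi$. Let $\mathcal P$ be given by all affine constraints and the box. By (2), $\Phi\ge0$ on the box, with equality exactly when every $w$ equals the corresponding $x_j^2$. This proves (b).

For (a), membership in $\exists\mathbb R$ follows by introducing a variable for each ratio. For hardness, take a system from [1] and replace each variable by a chain of equal copies, one per occurrence. Then apply the construction above. All intermediate results are at most $16$ in absolute value, so $\kappa=1/64$ works for every system. The resulting family is bounded. □

## 4 Trusses that Encode a Sum of Ratios

The weight of a bar is a force divided by an elongation, up to a constant. We make the forces affine in a vector $x$ and the elongations affine in a vector $y$. The area bound will then impose $x=y$.

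### 4.1 The Construction

Fix a ratio program. Let $(\alpha,\beta):=(\frac12,\frac34)$ for $(\mathrm T_{\rm up})$ and $(\alpha,\beta):=(1,2)$ for $(\mathrm T_{\rm low})$.

**Working bars.** Each working bar $i$ has a length $l_i$, an affine nominal elongation $E_i(y)$ and an affine nominal force $Q_i(x)$. At $x=y$, its nominal area is $l_iQ_i/E_i$ and its nominal weight is $l_i^2Q_i/E_i$. There are three types.

- *Constraint bars.* For each $g_r$, take one bar with $l=1$, $E=1-g_r(y)$ and $Q=\alpha$.
- *Link pairs.* For each $j$ and each sign, take two bars with $l=2$ and $E=1\pm y_j$. The first has $Q=(1\pm x_j)/2$ and the second has $Q=\beta-(1\pm x_j)/2$. Their nominal areas are $1$ and $2\beta/(1\pm x_j)-1$.
- *Ratio pairs.* Let $\Psi$ be the sum of the nominal weights of the bars above. For each term $A/B$ of $\Phi-\Psi$, take two bars as follows.

Add a multiple of $B$ to $A$ so that $A>0$ on $\mathcal B$. This changes the term by a constant. With extrema taken over $\mathcal B$, choose rational numbers $\lambda\ge\max B$ and $\tau>0$ such that $\lambda^2\tau<\min A$ and $\lambda\tau\le\min B$. Then choose a rational $R>\lambda$ so large that
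$$
Q(x):=\frac{A(x)-\lambda^2\tau}{R^2-\lambda^2}
$$
satisfies $Q<\tau$ and $RQ\le\min B$ on $\mathcal B$. The two bars have lengths $R$ and $\lambda$, the common elongation $B(y)$, and forces $Q(x)$ and $\tau-Q(x)$. Their nominal stresses and areas lie in $(0,1]$, and their total nominal weight is
$$
\frac{R^2Q+\lambda^2(\tau-Q)}{B}=\frac AB .
$$
For $(\mathrm T_{\rm low})$, multiply both forces by a large constant, and divide the lengths and the elongation by the same constant. Stresses and weights do not change, and the areas become at least $1$.

The working bars now have three properties.

- Their total nominal weight equals $\Phi$ plus a constant on $\mathcal B$.
- For $x=y\in\mathcal P$, their nominal stresses lie in $(0,1]$, and their nominal areas are positive and satisfy the area bound.
- For all $j$ and $y$,
$$
\sum_i\frac{\partial Q_i}{\partial x_j}\,E_i(y)=0. \tag{3}
$$

Identity (3) holds because the two bars of a pair have equal elongations and a constant total force.

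**Locks.** Let $j^*$ denote the first bar of the link pair $(j,+)$. Every working bar $i$ that is not of this form is called *locked*. Write
$$
E_i(y)=h_i+\sum_jE_{ij}(1+y_j).
$$
Fix a positive integer $M\ge\max_i|h_i|$, to be enlarged in Proposition 4.3. For each locked bar $i$, add two *lock bars* $i^+$ and $i^-$, with lengths in $[M^2,2M^2]$ such that $l_{i^-}-l_{i^+}=Mh_i$. Set
$$
z^i:=M\Big(\mathbf 1_i-\sum_jE_{ij}\mathbf 1_{j^*}\Big)+\mathbf 1_{i^+}+\mathbf 1_{i^-}.
$$

**Equilibrium.** Let $q^0(x)$ have the entries $Q_i(x)$ on the working bars and $\pm1$ on the bars $i^\pm$. We define $\Gamma$ and $f$ so that the solutions of $\Gamma q=f$ are the vectors
$$
q=q^0(x)+\sum_im_iz^i,\qquad x,\ m\ \text{arbitrary}. \tag{4}
$$
To do so, note that (4) gives
$$
m_i=q_{i^+}-1,\qquad x_j=2\Big(q_{j^*}+M\sum_iE_{ij}m_i\Big)-1.
$$
Substitute these expressions in the other rows of (4) and clear denominators. This yields an integer matrix $\Gamma$ whose kernel is spanned by the vectors $z^i$ and $\partial q^0/\partial x_j$.

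No non-zero kernel vector is supported on a single bar: its coefficients $m_i$ would vanish by the lock bars, and then its coefficients $x_j$ would vanish by the link pairs. So all $\gamma_i$ are non-zero.

For any design that satisfies equilibrium, we define $x$ and $m$ by (4) and put $y_j:=e_{j^*}-1$. The condition $e\perp z^i$ then reads
$$
M\big(e_i-E_i(y)\big)=l_{i^+}(1-\sigma_{i^+})-l_{i^-}(1+\sigma_{i^-}). \tag{5}
$$

The *nominal design* of $x\in\mathcal P$ gives each working bar its nominal area and elongation at $y=x$. It gives the bars $i^\pm$ area $1$ and stress $\pm1$.

**Proposition 4.1.** *There is a rational constant $W$ such that, for all $x\in\mathcal P$, the nominal design of $x$ is feasible, has non-zero forces, and has weight $W+\Phi(x)$.*

*Proof.* Its forces are given by (4) with $m=0$. Its elongations are orthogonal to $\ker\Gamma$ by (3) and (5). The bounds and the weight were computed above. □

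### 4.2 A Common Upper Bound

**Proposition 4.2.** *In the instance of $(\mathrm T_{\rm up})$, every feasible design is the nominal design of a point of $\mathcal P$.*

*Proof.* The forces $1+m_i$ and $-1+m_i$ of a lock are at most $1$ in absolute value. Hence $m_i=0$, both areas equal $1$, and $\sigma_{i^\pm}=\pm1$. By (4) and (5), every working bar has $q_i=Q_i(x)$ and $e_i=E_i(y)$.

A constraint bar carries a non-zero force, so it is present. Its stress limit gives $g_r(y)\ge0$. Thus $y\in\mathcal P$, and all $E_i(y)$ are positive. The first bar of the link pair $(j,\pm)$ has area $(1\pm x_j)/(1\pm y_j)\le1$. The two signs together give $x_j=y_j$. □

### 4.3 A Common Lower Bound

Without an upper bound, the lock bars can be thickened. We show that this never pays.

**Proposition 4.3.** *Consider the instance of $(\mathrm T_{\rm low})$. For a feasible design, let*
$$
\Delta_i:=l_{i^+}(a_{i^+}-1)+l_{i^-}(a_{i^-}-1)\ge0,\qquad \Delta:=\sum_i\Delta_i,
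$$
*and let $\bar y$ be the projection of $y$ onto $\mathcal B$. If $M$ is large enough, every feasible design has weight at least*
$$
W+\Phi(\bar y)+\Delta/2 .
$$
*If $\Delta=0$, the design is the nominal design of a point of $\mathcal P$. One value of $M$ serves for a whole bounded family.*

*Proof.* Below, $C$ and $C_0$ denote constants that do not depend on $M$ or on the design, and that are uniform on a bounded family. All bars are present, so all stress limits apply.

One of the two areas of lock $i$ is at least $1+|m_i|$. Hence $M^2|m_i|\le\Delta_i$. It follows that
$$
0\le l_{i^+}(1-\sigma_{i^+})=l_{i^+}\frac{a_{i^+}-1-m_i}{a_{i^+}}\le\Delta_i+2M^2|m_i|\le3\Delta_i .
$$
The same bounds hold for $l_{i^-}(1+\sigma_{i^-})$. With (5), we obtain
$$
M|m_i|\le\Delta_i/M,\qquad |e_i-E_i(y)|\le3\Delta_i/M. \tag{6}
$$

Say that a working bar involves variable $j$ if its nominal force or elongation depends on that variable. Fix a working bar $i$. Let $D_i$ be the sum of $\Delta_k$ over the locked bars $k$ that equal $i$ or share a variable with it. Then $\sum_iD_i\le C\Delta$. We claim that
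$$
l_ia_i\ \ge\ l_i^2\,\frac{Q_i(\bar y)}{E_i(\bar y)}-\frac{CD_i}M. \tag{7}
$$

Assume first that $D_i\le M/C_0$, with $C_0$ large, and let bar $i$ involve $j$. The stress limits of the constraint bars for $\frac14\pm y_j$, together with (6), give
$$
|y_j-\bar y_j|\le3D_i/M.
$$
The first bars of the two link pairs of $j$ therefore have positive stress. Their areas are at least $1$, so their forces are at least their stresses. By (4) and (6), this gives $\pm x_j\ge\pm y_j-CD_i/M$ for both signs. Applying (4) and (6) to bar $i$ itself, we get
$$
|q_i-Q_i(\bar y)|+|e_i-E_i(\bar y)|\le CD_i/M .
$$
Since $E_i$ is bounded away from zero on $\mathcal B$ and $l_ia_i=l_i^2q_i/e_i$, inequality (7) follows.

If $D_i>M/C_0$, the right-hand side of (7) is negative for a suitable $C$, because nominal weights are bounded on $\mathcal B$. So (7) holds in this case too.

Summing (7) and adding the lock bars, the weight is at least $W+\Phi(\bar y)+(1-C/M)\Delta$. We take $M\ge2C$.

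If $\Delta=0$, then (4) and (6) give $q_i=Q_i(x)$ and $e_i=E_i(y)$ on all working bars. The constraint bars give $y\in\mathcal P$, and the link pairs give $x=y$. □

### 4.4 Completeness and Universality

**Theorem 4.1.** *The following statements hold for planar instances of each of the classes $(\mathrm T_{\rm up})$ and $(\mathrm T_{\rm low})$.*

*(a) Given an instance and a rational number, it is $\exists\mathbb R$-complete to decide whether some feasible design has weight at most this number.*

*(b) For every non-empty compact basic set $\mathcal K$, there is an instance whose set of optimal area vectors is homeomorphic to $\mathcal K$. The homeomorphism and its inverse are given by rational functions with rational coefficients.*

*Proof.* Take a ratio program with $\Phi\ge0$ on $\mathcal B$. By Propositions 4.1–4.3, every feasible design of its truss has weight at least $W$. Those of weight $W$ are exactly the nominal designs of the zeros of $\Phi$ in $\mathcal P$.

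For (a), membership is clear, since (T) has polynomial constraints. For hardness, use the bounded family of Theorem 3.1(a). On a bounded family, all constants of the construction can be chosen from a finite set. Each row of $\Gamma$ then has boundedly many non-zero entries, of bounded size, so $\sum_i\|\gamma_i\|_1=O(n)$. Lemma 2.1 produces a planar instance in polynomial time, with threshold $\Lambda W$.

For (b), use Theorem 3.1(b). The nominal areas are rational functions of $x$ without poles on $\mathcal B$. Conversely, $x_j$ is recovered rationally from the area $2\beta/(1+x_j)-1$. All nominal forces are non-zero. By Lemma 2.1, the optimal planar area vectors are therefore obtained by repeating each $a_i$ along its group. □

No bar vanishes in the nominal designs. This source of difficulty is thus separate from the degeneracy of the vanishing constraints.

**Example 1.** Let $\mathcal K=\{\xi\}$, where $\xi$ is any real algebraic number. In both classes, we obtain a planar instance with a unique optimal area vector, whose entries generate the field $\mathbb Q(\xi)$.

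**Example 2.** Take $\mathcal P=\{x\in\mathcal B\mid x_n=0\}$ and $\Phi=\sum_{j<n}\varphi(x_j,x_{j+1})$, with $n\geq2$. The planar truss has $O(n)$ bars, and its only optimal area vector corresponds to $x=0$. Now let $x_j=4^{-2^{j-1}}$ for $j<n$. By (2), this design exceeds the optimal weight by a relative amount $O(4^{-2^n})$. Yet one of its areas differs from the optimal value by at least $3/10$.

## 5 Feasibility under an Upper Bound and Relaxation Methods

We now turn to a difficulty that does come from vanishing bars.

### 5.1 A Switch

Consider a directed graph with $n$ vertices, arc set $\mathcal A$, and two distinct vertices $s,s'$. It is NP-complete to decide whether there is a directed Hamiltonian path from $s$ to $s'$ [10].

A *switch* attached to a bar $i$ has four parameters: a target force $q^\circ$, integers $h\ge0$ and $F\ge1$, and a length $\eta>0$. It adds one displacement coordinate for each vertex, and further coordinates $w_0,\dots,w_h$. The vector $\mathbf 1_{w_h}$ is added to $\gamma_i$. The new bars have length $\eta$ and lower bound $0$. They are

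- an *arc bar* with $\gamma=\mathbf 1_{v'}-\mathbf 1_v-\mathbf 1_{w_0}$ for each arc $(v,v')$;
- a *lever bar* with $\gamma=\mathbf 1_{w_{j-1}}-2\cdot\mathbf 1_{w_j}$ for $j=1,\dots,h$.

The additional load is
$$
F\big(\mathbf 1_{s'}-\mathbf 1_s-(n-1)\mathbf 1_{w_0}\big)+2^{-h}q^\circ\,\mathbf 1_{w_0}.
$$
Equilibrium in the new coordinates means three things. The arc forces $z_b$ form a signed flow of value $F$ from $s$ to $s'$. Lever $j$ carries the force $2^{j-1-h}q_i$. Finally,
$$
q_i=q^\circ+2^h\Big(\sum_{b\in\mathcal A}z_b-F(n-1)\Big). \tag{8}
$$

If a Hamiltonian path exists, sending the flow along it gives $q_i=q^\circ$. Otherwise, the switch nearly blocks the coordinate $w_h$.

**Lemma 5.1.** *Suppose that there is no Hamiltonian path from $s$ to $s'$. Consider a feasible design with $|q_i-q^\circ|<2^hF$, and assume that $h=0$ or $q_i\ne0$. Then $|u_{w_h}|\le n\eta$.*

*Proof.* Let $S$ be the set of arcs with $z_b\ne0$. Suppose that every cycle of $S$, traversed without regard to directions, has as many forward as backward arcs. Then there is a potential $\pi$ with $\pi_{v'}-\pi_v=1$ for all $(v,v')\in S$. Hence $\sum_bz_b=F(\pi_{s'}-\pi_s)$.

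The set $S$ contains a simple undirected path from $s$ to $s'$. This is not a directed Hamiltonian path, so $\pi_{s'}-\pi_s\le n-2$. Then (8) gives $q_i-q^\circ\le-2^hF$, a contradiction.

So some simple cycle of $S$ has different numbers of forward and backward arcs. Its bars are present, so their elongations are at most $\eta$ in absolute value. Their signed sum is a non-zero integer multiple of $u_{w_0}$. Thus $|u_{w_0}|\le n\eta$.

If $h>0$, then $q_i\ne0$ and all levers are present. By induction, $|u_{w_j}|\le(|u_{w_{j-1}}|+\eta)/2\le n\eta$. □

### 5.2 Exceeding the Area Bound

**Theorem 5.1.** *(a) Feasibility of $(\mathrm T_{\rm up})$ is NP-complete.*

*(b) For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish planar instances of $(\mathrm T_{\rm up})$ that are feasible from those that remain infeasible with $\bar a=N^{1-\varepsilon}$ and $c=\infty$.*

*(c) Given a feasible instance of $(\mathrm T_{\rm up})$ with $c=\infty$, one can compute in polynomial time a design that is feasible for $\bar a=k+1\le N$, where $k:=N-\operatorname{rank}\Gamma$.*

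*Proof.* For membership in NP, guess for each bar one of the alternatives
$$
q_i=0,\qquad 0\le q_i\le\sigma_i\le1,\qquad -1\le\sigma_i\le q_i\le0 .
$$
Together with $\Gamma q=f$ and $f^Tu\le c$, they form a linear system in $(q,u)$. The instance is feasible if and only if one of these systems is. Hardness in (a) follows from (b).

For (b), take one coordinate $o$ with load $K$, and $K$ main bars with $\gamma_i=\mathbf 1_o$ and $l_i=4^i$. Attach to each main bar its own switch, with
$$
q^\circ=1,\qquad F=1,\qquad h=\lceil\log_2(K+2)\rceil,\qquad \eta=1/n .
$$

Suppose that a Hamiltonian path exists, and use it in every switch. Each main bar carries the force $1$, and all forces lie in $[0,1]$. The vectors $\gamma$ of the loaded bars are linearly independent. Indeed, in a linear relation, the vertex coordinates force the coefficients of the path arcs to vanish. The coordinates $w_0,\dots,w_h$ then do the same for the levers and the main bars. So we can give every loaded bar stress $1$ and take $a=q$. This design is feasible.

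Suppose now that there is no such path, and that a design is feasible for some $\bar a\le K/2$. Let $i_0$ be the first main bar with non-zero force. Lemma 5.1 applies to every main bar with non-zero force, and shows that $|e_i-u_o|\le1$ for such a bar. Hence $|u_o|\le4^{i_0}+1$, and each later main bar with non-zero force satisfies
$$
|\sigma_i|\le\frac{4^{i_0}+2}{4^i}\le\frac32\,4^{i_0-i}.
$$
Equilibrium at $o$ gives $K\le\bar a\,(1+\frac12)\le\frac34K$, a contradiction.

By Lemma 2.1, the planar instance has $N=O\big(K(|\mathcal A|+\log K)\big)$ bars. Take $K=|\mathcal A|^{\lceil2/\varepsilon\rceil}$. The instance has polynomial size, and for large $|\mathcal A|$ we have
$$
3N^{1-\varepsilon}\le K/2. \tag{9}
$$
This proves (b).

For (c), let $q^*$ minimize $\sum_il_i|q_i|$ subject to $\Gamma q=f$ and $|q_i|\le1$. Consider the polyhedron of solutions of $\Gamma q=f$ such that each $q_i$ is zero or has the sign of $q_i^*$. It is bounded, since otherwise a small multiple of a recession direction could be subtracted from $q^*$ to lower the cost. Its dimension is at most $k$.

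By the algorithmic form of Carathéodory's theorem [11], we can write $q^*$ in polynomial time as a convex combination of at most $k+1$ vertices. One vertex $q$ has a coefficient of at least $1/(k+1)$. Since there is no cancellation of signs, $|q_i|\le k+1$ for all $i$. The vectors $\gamma_i$ with $q_i\ne0$ are linearly independent, so we may take $a_i=|q_i|$, and $\sigma_i=\operatorname{sign}q_i$ on these bars. □

### 5.3 Consequences for Relaxation Methods

**Definition 5.1.** *Let $\underline a=0$. A point $(a,u)$ is* $\delta$-feasible *if it satisfies the constraints of* (T) *with each vanishing constraint replaced by $\min\{a_i,\ \sigma_i^2-1\}\le\delta$.*

As long as the constraint $a\ge0$ is kept, the usual relaxed sets consist of $\delta$-feasible points. One can take $\delta=\sqrt t$ for the relaxation $(\sigma_i^2-1)a_i\le t$ of [15], $\delta=t$ for that of [13], and $\delta=2t_2$ for the butterfly relaxation of [8]. The next lemma repairs such points without any constraint qualification.

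**Lemma 5.2.** *Given an instance with $\underline a=0$ and $c<\infty$, one can compute in polynomial time a rational $\delta>0$, independent of $\bar a$, with the following property. If a $\delta$-feasible point exists, then the instance with area bound $3\bar a$ and no compliance bound is feasible.*

*Proof.* By Cramer's rule, we can compute an integer $\chi\ge2$ of polynomial bit size such that:

- $l_i$, $1/l_i$, $c$ and $\sum_i\|\gamma_i\|$ are at most $\chi$;
- for every set $S$ of bars, the distance from $f$ to $V_S:=\operatorname{span}\{\gamma_i\mid i\in S\}$ is zero or exceeds $1/\chi$;
- every $p\in V_S$ equals $\sum_{i\in S}r_i\gamma_i$ for some $r$ with $\|r\|\le\chi\|p\|$.

Here the norms are Euclidean. Put $\theta_j:=(2\chi^3)^{-j}$ and $\delta:=\theta_{N+2}^2/\chi^2$.

Let $(a,u)$ be $\delta$-feasible. For some $j\in\{1,\dots,N+1\}$, no area lies in $(\theta_{j+1},\theta_j]$. Let $S:=\{i\mid a_i>\theta_j\}$. Bars in $S$ have $|\sigma_i|\le2$.

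A bar outside $S$ has $|\sigma_i|\le2$ or $a_i\le\delta$. In the second case, $l_ia_i\sigma_i^2\le f^Tu\le c$ gives $q_i^2\le\delta\chi^2$. In both cases, $|q_i|\le2\theta_{j+1}$. Hence $p:=\sum_{i\notin S}q_i\gamma_i$ has norm at most $\theta_j/\chi^2$. Since $f-p\in V_S$, both $f$ and $p$ belong to $V_S$. Write $p=\sum_{i\in S}r_i\gamma_i$ with $\|r\|\le\theta_j/\chi$.

Choose $u'$ with $\sum_{i\in S}a_i\sigma_i(u')\gamma_i=p$. Multiplying by $u'$ and using the Cauchy–Schwarz inequality gives
$$
\sum_{i\in S}l_ia_i\sigma_i(u')^2\le\sum_{i\in S}\frac{l_ir_i^2}{a_i}\le\frac{\theta_j}\chi .
$$
As $l_ia_i\ge\theta_j/\chi$ on $S$, we get $|\sigma_i(u')|\le1$ there. Now take the areas $3a_i$ on $S$ and $0$ elsewhere, with the displacement $(u+u')/3$. □

**Corollary 5.1.** *Fix $\varepsilon\in(0,1)$, and let $\delta$ be as in Lemma 5.2. Unless* P = NP, *no polynomial-time algorithm returns a rational $\delta$-feasible point for every feasible planar instance of $(\mathrm T_{\rm up})$ with $c<\infty$, even if it may use areas up to $N^{1-\varepsilon}$.*

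*Proof.* Consider the instances of Theorem 5.1(b). If there is no Hamiltonian path, no such point exists, by Lemma 5.2 and (9). Checking the output of the algorithm would therefore decide whether the path exists. □

A relaxation method that decreases its parameter geometrically reaches this $\delta$ after polynomially many outer iterations. So, unless P = NP, its sub-problems cannot always be solved in polynomial time, even to feasibility.

## 6 Approximation under Lower Bounds

In this section, $\bar a=c=\infty$ and the bounds $\underline a_i\ge0$ are arbitrary. Dropping compatibility gives the classical linear program
$$
W_{\rm LP}:=\min\Big\{\sum_il_ia_i\ \Big|\ \Gamma q=f,\ |q_i|\le a_i,\ a_i\ge\underline a_i\Big\}. \tag{10}
$$
Its value is a lower bound for (T). We restore compatibility with one convex quadratic program, related to the displacement formulations of compliance design in [2].

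**Theorem 6.1.** *Let $\bar a=c=\infty$. If* (10) *is feasible, one can compute in polynomial time a feasible design of* (T) *with weight at most $\frac54W_{\rm LP}$.*

*Proof.* Let $(a^*,q^*)$ solve (10), and let $S:=\{i\mid a_i^*>0\}$. Consider
$$
\max_u\ f^Tu-\frac12\sum_{i\in S}l_ia_i^*\sigma_i(u)^2\qquad\text{s.t.}\quad|\sigma_i(u)|\le1,\ i\in S .
$$
Since $f^Tu=\sum_{i\in S}l_iq_i^*\sigma_i(u)$, the objective is bounded on the feasible set. A rational solution and its multipliers can thus be computed in polynomial time [17]. The KKT conditions give numbers $z_i\ge0$, which vanish unless $|\sigma_i|=1$, such that
$$
f=\sum_{i\in S}(a_i^*+z_i)\sigma_i\gamma_i .
$$
The areas $a_i^*+z_i$ on $S$, and $0$ elsewhere, are therefore feasible. Multiplying the last equation by $u$ yields
$$
\sum_{i\in S}l_iz_i=\sum_{i\in S}l_i\big(q_i^*\sigma_i-a_i^*\sigma_i^2\big)\le\sum_{i\in S}l_ia_i^*\big(|\sigma_i|-\sigma_i^2\big)\le\frac14W_{\rm LP}. \qquad\square
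$$

**Theorem 6.2.** *(a) For planar instances with $\bar a=c=\infty$ and bar-dependent bounds $\underline a_i\ge0$, it is NP-hard to approximate the optimal weight within any constant factor below $5/4$.*

*(b) There is a constant $\rho>1$ such that it is NP-hard to approximate the optimal weight of planar instances of $(\mathrm T_{\rm low})$ within the factor $\rho$.*

*Proof.* By Lemma 2.1, it suffices to construct instances with integer $\gamma_i$ and polynomially bounded $\sum_i\|\gamma_i\|_1$.

For (a), take one coordinate $o$ with load $1$, and two bars with $\gamma_1=\gamma_2=\mathbf 1_o$. Let $l_1=2$, $\underline a_1=1$, $l_2=1$ and $\underline a_2=\eta$, where $n\eta\le1$. Attach to bar 2 a switch with $q^\circ=0$, $h=0$, $F=4$ and length $\eta$.

Suppose that a Hamiltonian path exists. Give bar 1 area $1$ and stress $1$, bar 2 area $\eta$ and stress $0$, and the path arcs area $4$ and stress $1$. These bars have linearly independent vectors $\gamma$, so the design is feasible. Its weight is at most $2+4n\eta$.

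Otherwise, consider a feasible design of weight at most $3$. Then $|q_2|\le3$, so Lemma 5.1 gives $|u_{w_0}|\le n\eta$. Bar 2 is present, hence $|u_o|\le1+n\eta$. Equilibrium at $o$ gives $1\le a_1(1+n\eta)/2+a_2$. The weight is therefore at least
$$
2a_1+a_2\ \ge\ 1+\frac{3-n\eta}2\,a_1\ \ge\ \frac{5-n\eta}2 .
$$
Taking $n\eta$ to be a small constant proves (a).

For (b), we use that the size of a maximum cut in a cubic graph is NP-hard to approximate within some constant factor greater than $1$ [5]. For a cubic graph with edge set $\mathcal E$, let $\mathcal P=\mathcal B$ and
$$
\Phi(x):=-\sum_{\{i,j\}\in\mathcal E}\Big(\frac{1+x_i}{1+x_j}+\frac{1+x_j}{1+x_i}\Big).
$$
These programs form a bounded family. The function $\Phi$ is concave in each variable separately, so its minimum is attained at a vertex of $\mathcal B$. There, an uncut edge contributes $-2$ and a cut edge contributes $-34/15$. By Propositions 4.1 and 4.3, the optimal weight is
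$$
W-2|\mathcal E|-\tfrac4{15}\operatorname{maxcut}.
$$
Since $W=O(|\mathcal E|)$ and $\operatorname{maxcut}\ge|\mathcal E|/2$, a relative error $\varepsilon$ in the weight gives a relative error $O(\varepsilon)$ in the size of the cut. □

## 7 Conclusion

The reduction of single-load truss design to linear programming does not survive a common bound on the areas. The problem becomes $\exists\mathbb R$-complete and universal, even on instances where no bar vanishes. Under an upper bound, vanishing bars add a second obstacle: feasibility is NP-hard, and slightly relaxing the vanishing constraints does not remove this. Under lower bounds alone, one linear and one quadratic program give the factor $5/4$, which is optimal in general unless P = NP.

Three questions remain open here. Our planar structures have crossing and overlapping bars, and we do not know whether both can be avoided. Theorem 5.1(b) uses lengths that vary exponentially, so a smaller factor may be attainable when the length ratios are polynomially bounded. Finally, for a common lower bound, we have only located the approximation threshold in the interval $(1,5/4]$.
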